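# Learning Optimal Dynamic Decision Rules with Conditional Demographic Parity: The Minimax Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional demographic parity (CDP) requires that people who share the value of a legitimate feature, such as a credit grade, be treated at the same rate in every sensitive group. For a single decision, the optimal CDP rule is a simple correction of the unconstrained one. We determine how much data is needed when decisions are repeated over $T$ stages and treatment can change the legitimate feature. We work with Markov models in which the unconstrained rule can be learned from polynomially many trajectories. If the legitimate feature has $K\ge2$ levels, the minimax sample size is $\exp\{\Theta(\sqrt{T\log T})\}$ at a fixed small fairness tolerance. At polynomially small tolerances below a constant multiple of $1/T$, it is

$$2^{(K-1+o(1))\,T/\log_2T}.$$

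Superpolynomial lower bounds persist when both groups are well represented in every stratum. If strata may split over time but never merge, polynomially many trajectories suffice, however many strata there are. One estimator attains all three upper bounds.

*Keywords:* Dynamic treatment regimes; Conditional demographic parity; Minimax lower bound; Maximal inequality; Sample complexity.

## 1 Introduction

Lenders, insurers and welfare agencies make decisions about the same person many times. A dynamic decision rule, or dynamic treatment regime, chooses each decision from the history observed so far (Murphy, 2003; Robins, 2004). When the state is Markov and the data cover the relevant states and treatments, a nearly optimal rule can be learned from a sample that grows polynomially with the number of stages (see, e.g., Chen and Jiang, 2019).

Such rules may also be required not to discriminate. Conditional demographic parity (CDP) asks for equal treatment rates across sensitive groups within each stratum of a legitimate feature (Kamiran et al., 2013; Corbett-Davies et al., 2017). Cui et al. (2026) brought this criterion to individualized decision rules. They showed that the optimal single-stage rule thresholds a perturbed treatment effect, with one scalar to be found per stratum. For single-stage classification under related criteria, minimax rates were obtained by Zeng et al. (2024) and Hou and Zhang (2024).

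The legitimate features proposed by Cui et al. (2026), credit rating and poverty level, respond to earlier decisions (cf. Liu et al., 2018). A dynamic rule therefore helps determine the strata within which it will later be judged. Work on sequential fairness has considered parity of cumulative rewards (Wen et al., 2021), causal criteria (Nabi et al., 2019; Zhang et al., 2026) and screening pipelines (Blum et al., 2022). The closest study is Deng et al. (2023), who impose demographic parity or equal opportunity at every stage of a Markov decision process. Their upper bounds assume that every transition probability exceeds a positive constant, which excludes rare states and irreversible events. We know of no earlier result showing whether stagewise conditional parity can be learned at polynomial cost without such an assumption.

We show that it cannot, and we find the actual cost. The results are as follows.

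(i) *Minimax Sample Size at a Fixed Tolerance:* For any fixed number $K\ge2$ of strata, $\exp\{\Theta(\sqrt{T\log T})\}$ trajectories are necessary and sufficient. The lower bound allows treatment rates to differ by $1/8$.

(ii) *Exact Exponent at a Small Tolerance:* For polynomially small tolerances of at most $1/(16T)$, the sample size is $2^{(K-1+o(1))T/\log_2T}$.

(iii) *Insufficiency of Overlap:* The overlap condition used in the single-stage theory leaves the exponent in (ii) unchanged at sufficiently high polynomial accuracy. At a fixed tolerance, it still leaves a lower bound of $\exp(c\sqrt T)$.

(iv) *A Polynomial Alternative:* If parity is conditioned on baseline features, or on the whole record of past legitimate features, the sample size is polynomial.

(v) *A Sharp Maximal Inequality:* The upper bounds come from determining how fast a small event can spread when a function is repeatedly replaced by the maximum of itself and a conditional mean.

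Section 2 sets up the problem. Section 3 reduces it to the maximal inequality, and Section 4 describes the estimator. The minimax theorems appear in Section 5, and Section 6 discusses their scope. All proofs are in the Supplementary Material at the end.

## 2 Preliminaries

### 2.1 Dynamic Decision Rules

At stage $t=1,\ldots,T$, an individual has a state $Z_t$ in a finite set $\mathcal Z$ and receives a treatment $A_t\in\{1,-1\}$. The state contains the covariates and a time-constant sensitive attribute $S$, which may take any finite number of values. The history is $H_t=(Z_1,A_1,\ldots,A_{t-1},Z_t)$. The outcome $R\in[0,1]$ is a known function of $H_{T+1}$.

A rule $\pi$ consists of probabilities $\pi_t(a\mid h_t)$. We assume consistency, no unmeasured confounding at each stage, and Markov states. The law of the history under $\pi$ is then $P^\pi(H_t=h_t)=p(h_t)\pi(h_t)$, where

$$p(h_t)=p_0(z_1)\prod_{j<t}p_j(z_{j+1}\mid z_j,a_j),\qquad \pi(h_t)=\prod_{j<t}\pi_j(a_j\mid h_j).$$

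A rule with private random memory can be written in this form by conditioning on the history. The value of $\pi$ is $\mathcal V(\pi)=E^\pi R$. We observe $n$ independent trajectories generated by a behavior rule $\pi^b$. Neither $p$ nor $\pi^b$ is known.

### 2.2 Fairness in Dynamic Decision Rules

The legitimate feature $L_t$ is a known function of $H_t$. Its values are called strata.

**Definition 1** ($\epsilon$-CDP rule). A rule $\pi$ is $\epsilon$-CDP if

$$\big|P^\pi(A_t=1\mid S=s,L_t=l)-P^\pi(A_t=1\mid S=s',L_t=l)\big|\le\epsilon$$

for all $t,l,s,s'$ for which both conditioning events have positive probability. It is CDP if this holds with $\epsilon=0$.

For $T=1$, this is the criterion of Cui et al. (2026). Let $\mathcal V^*$ be the supremum of $\mathcal V$ over CDP rules. Given $\alpha,\epsilon\in(0,1]$, an estimated rule $\widehat\pi$ *succeeds* if it is $\epsilon$-CDP and $\mathcal V(\widehat\pi)\ge\mathcal V^*-\alpha$.

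**Definition 2** (Nested strata). The strata are nested if $L_{t-1}$ is a function of $L_t$ for every $t\ge2$.

Constant features, baseline features and cumulative records are nested. A current credit grade generally is not. The next example shows why the distinction matters.

**Example 1.** Suppose that the needs of group 0 fix the treatment rate in a stratum at $1/2$. In that stratum, group 1 consists of two equally common types. The first needs treatment, the second must avoid it, and anyone treated wrongly leaves the stratum. If both types are present, everyone can be served.

If the second type is absent, CDP permits treating only half of the first type at each stage. After $k$ stages, a fraction $2^{-k}$ remains. Both types are now nearly absent, and together they can play the role of the missing type for a third type twice as common. Each repetition doubles the missing population. A type too rare to appear in the data can therefore decide whether a large part of the population can be served fairly.

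## 3 Methodology

### 3.1 Balanced Plans

A lottery that depends only on the stratum has the same treatment rate in every group, whatever the model. We use such a lottery whenever a history cannot be trusted.

Let $\mathcal H$ be a set of *trusted* histories that is closed under taking prefixes. A *plan* $(x,q)$ consists of distributions $q_t(\cdot\mid l)$ on the treatments and numbers $x_t(h_t,a)\ge0$ such that

$$\sum_a x_t(h_t,a)\le x_{t-1}(h_{t-1},a_{t-1}),\qquad x_t(h_t,\cdot)=0\ \text{ for }h_t\notin\mathcal H, \tag{1}$$

where $x_0=1$. This is a version of the sequence form of von Stengel (1996).

A plan defines the following rule. Everyone starts out *managed*. At stage $t$, a managed individual receives $a$ and stays managed with probability $x_t(h_t,a)/x_{t-1}(h_{t-1},a_{t-1})$. With the remaining probability, the individual is *released*, and treatment is drawn from $q_j(\cdot\mid L_j)$ at every stage $j\ge t$.

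Define the managed masses and the managed value by

$$m_t(s,l,a)=\sum_{h_t:\,S=s,\,L_t=l}p(h_t)x_t(h_t,a),\qquad \mathcal U(x)=\sum_{h_{T+1}\in\mathcal H}p(h_{T+1})x_T(h_T,a_T)R(h_{T+1}),$$

and put $m_t(s,l)=\sum_a m_t(s,l,a)$. For $\lambda\ge1$, the plan is *$\lambda$-balanced under $p$* if

$$m_t(s,l,a)\le\lambda\,q_t(a\mid l)\,m_t(s,l)\quad\text{for all }t,s,l,a.$$

**Proposition 1.** *The rule defined by a $\lambda$-balanced plan is $(\lambda-1)$-CDP and has value at least $\mathcal U(x)$.*

The next result bounds the cost of giving up the untrusted histories.

**Proposition 2.** *Let $\pi$ be a CDP rule and let $B=\{H_{T+1}\notin\mathcal H\}$. Set $u_0=1-1_B$ and $u_t=\min\{u_{t-1},\lambda E^\pi(u_{t-1}\mid S,L_t)\}$. There is a $\lambda$-balanced plan with*

$$\mathcal U(x)\ge\mathcal V(\pi)-E^\pi(1-u_T).$$

### 3.2 Trade-off between Untrusted Mass and Value

Within one sensitive group, Proposition 2 leads to the following process. Take a finite probability space, an event $B$, and partitions $\mathcal P_1,\ldots,\mathcal P_T$. Set

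$$u_0=1-1_B,\qquad u_t=\min\{u_{t-1},\ \lambda E(u_{t-1}\mid\mathcal P_t)\}. \tag{2}$$

For $\lambda=1$, the loss $1-u_t$ is replaced at each step by the maximum of itself and its conditional mean. Related averaging processes were studied by Häggström and Hirscher (2015) and Fritz and Rivera (2025). Those processes conserve the total, whereas here the expected loss can nearly double in one step.

The immediate bound is $E(1-u_T)\le2^TP(B)$. To improve it, we measure the area swept out by the distribution function of $u$ in log–log coordinates.

**Lemma 1.** *Let $u\ge0$, let $P(C)>0$, and put $a=E(u\mid C)$. Let $u'$ equal $\min(u,\lambda a)$ on $C$ and $u$ elsewhere, where $\lambda\ge1$. The distribution functions $F$ and $F'$ of $u$ and $u'$ agree below $\lambda a$ and, with $0/0=1$, satisfy*

$$\int_0^\infty\log\frac{F'(y)}{F(y)}\,\frac{dy}{y}\le(\log2)^2 .$$

**Theorem 1.** *Consider the process (2) with $P(B)\le\eta$.*

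*(a) If each partition refines the previous one, then $E(1-u_T)\le(T+1)\eta$.*

*(b) Suppose that each partition has at most $K$ cells and $\lambda>1$. With $M=1+KT/(1-\lambda^{-1/2})$,*

$$P(u_T<1)\le\eta\,M\exp\Big\{\sqrt{2KT\log M/\log\lambda}\Big\}.$$

*(c) Fix $K\ge2$ and $\kappa,\zeta>0$. For all $T\ge T_0(K,\kappa,\zeta)$, if each partition has at most $K$ cells and*

$$\log_2(1/\eta)\ge(1+\zeta)(K-1)T/\log_2T,$$

*then $E(1-u_T)\le T^{-\kappa}$ for every $\lambda\ge1$.*

The lower bounds in Section 5 show that neither the order $\sqrt{T\log T}$ in (b) nor the leading constant in (c) can be improved in general.

## 4 Estimation Procedure

Fix a failure probability $\delta\in(0,1)$, and set

$$\lambda=1+\frac\epsilon2,\qquad \xi=\frac{\min(\alpha,\epsilon)}{16},\qquad \gamma=\frac{\xi}{2(T+1)},\qquad n_0=\frac{24}{\gamma^2}\log\frac{8(T+1)|\mathcal Z|^2}{\delta}.$$

- Step 1: Estimate $p_0,\ldots,p_T$ by empirical frequencies, obtaining $\widehat p$.

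- Step 2: Trust an initial state or a transition $(t,z,a,z')$ if it was observed at least $n_0$ times. Let $\mathcal H$ contain the histories whose initial state and transitions are all trusted.

- Step 3: Among the plans that are $\lambda e^{2\xi}$-balanced under $\widehat p$, maximize the managed value $\widehat{\mathcal U}$ computed from $\widehat p$. The feasible set is compact and contains plans with $x_1=\cdots=x_T=0$, so a maximizer exists.

- Step 4: Let $\widehat\pi$ be the rule defined by a maximizing plan.

Separating well-sampled transitions from the others follows Kearns and Singh (2002). Here it yields multiplicative accuracy along every trusted history, which controls treatment rates even in very rare strata. For fixed $q$, Step 3 is a linear program in $x$. We make no claim about the running time of the joint maximization.

## 5 Theoretical Results

We use the following conditions, in which $c\ge3$ is a fixed constant.

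(C1) For all $\pi,t,z,a$, we have $P^\pi(Z_t=z,A_t=a)\le\Gamma P^{\pi^b}(Z_t=z,A_t=a)$.

(C2) Both $|\mathcal Z|$ and $\Gamma$ are at most $T^c$.

(C3) There are two groups, and $P^{\pi^b}(S=s\mid L_t=l)\ge1/7$ for both groups in every stratum of positive probability.

Condition (C1) is the usual coverage condition for learning from logged data. Condition (C2) ensures that a superpolynomial sample size cannot be attributed to a large state space or poor coverage. Condition (C3) is the stagewise version of the overlap condition of Cui et al. (2026), and is used only in Theorem 4.

Call $\eta>0$ *safe* if the process (2), with $\lambda=1+\epsilon/2$ and $\mathcal P_t$ generated by $L_t$, satisfies $E(1-u_T)\le\alpha/2$ for every law on trajectories and every event $B$ with $P(B)\le\eta$. Theorem 1 supplies safe values.

**Theorem 2.** *Suppose that (C1) holds and $\eta$ is safe. If*

$$n\ge\frac{16\,\Gamma(T+1)|\mathcal Z|^2n_0}{\alpha\eta},$$

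*then $\widehat\pi$ succeeds with probability at least $1-\delta$. For nested strata, $\eta=\alpha/\{2(T+1)\}$ is safe. The required sample size is then polynomial in $T,|\mathcal Z|,\Gamma,1/\alpha,1/\epsilon$ and $\log(1/\delta)$, regardless of the number of strata.*

The nested case includes ordinary demographic parity. It also includes the unconstrained problem, obtained by taking $L_t=S$.

Now let $n^*(T,K,\alpha,\epsilon)$ be the smallest $n$ with the following property. For every specification of $\mathcal Z,S,R,L_1,\ldots,L_T$ with at most $K$ strata per stage, some estimator succeeds with probability at least $3/4$ for all $(p,\pi^b)$ satisfying (C1) and (C2). Our main result determines this quantity.

**Theorem 3.** *Fix $K\ge2$ and let $T\to\infty$.*

*(a) For fixed $0<\epsilon\le1/8$ and $0<\alpha\le1/20$, there are constants $c_1,c_2>0$ such that, for all large $T$,*

$$\exp\big(c_1\sqrt{T\log T}\big)\le n^*\le\exp\big(c_2\sqrt{T\log T}\big).$$

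*(b) Uniformly over $T^{-c}\le\epsilon\le1/(16T)$ and $T^{-c}\le\alpha\le1/(50K)$,*

$$\log_2n^*=\{K-1+o(1)\}\,\frac{T}{\log_2T}.$$

Each lower bound uses two models that differ only in whether a very rare type is present at baseline. The bounds therefore also hold for adaptive experiments on $n$ randomly enrolled individuals, and when $p_1,\ldots,p_T$ are known. In part (a), CDP costs nothing in one model and at least $1/16$ in the other, so the lower bound also applies to estimating the price of fairness.

For $K=2$, the proofs use the constraint in only one stratum. They thus apply to the stagewise equal opportunity criterion of Deng et al. (2023), with that stratum as the qualified population.

**Theorem 4.** *Restrict the definition of $n^*$ to models that also satisfy (C3).*

*(a) For $\epsilon\le1/8$ and $\alpha\le1/20$, we have $n^*\ge\exp(c_3\sqrt T)$ for all large $T$, where $c_3>0$ is an absolute constant.*

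*(b) For $\alpha,\epsilon\in[T^{-c},T^{-3}]$, we still have $\log_2n^*=\{K-1+o(1)\}T/\log_2T$. This remains true if $S$ is required to be independent of $(L_1,\ldots,L_T)$ in the data.*

## 6 Discussion

The choice of legitimate feature determines the statistical difficulty of a dynamic fairness requirement. Conditioning on a current binary grade can require a nearly exponential sample. Conditioning on the whole sequence of past grades, which is a different criterion with far more strata, requires only a polynomial one.

These are worst-case results for long horizons. For two or three stages, the elementary factor $2^T$ is harmless. The results also concern parity within every stratum, as in Definition 1. A criterion that weights disparities by population mass behaves differently. In the models of Theorem 3(a), one rule is exactly fair in a population that is superpolynomially close to the true one, yet it outperforms every truly $\epsilon$-CDP rule by a constant.

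Three questions remain open. The first is the factor $\sqrt{\log T}$ between the exponents in Theorems 3(a) and 4(a). The second is the sharp behavior at tolerances between order $1/T$ and a constant. The third is to find conditions under which Step 3 can be solved efficiently, particularly with continuous covariates.

## Supplementary Material

### A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The probability of having history $h_t$, receiving $a$ and staying managed is $p(h_t)x_t(h_t,a)$. Since $R\ge0$, this gives the value bound. For $C=\{S=s,L_t=l\}$,

$$P(A_t=a,C)=m_t(s,l,a)+q_t(a\mid l)\{P(C)-m_t(s,l)\}\le\lambda q_t(a\mid l)P(C).$$

Applying this to both treatments places every group's treatment rate in the interval $[1-\lambda q_t(-1\mid l),\ \lambda q_t(1\mid l)]$, which has length $\lambda-1$. ∎

**Proof of Proposition 2.** Let $q_t(a\mid l)$ be the common treatment rates of $\pi$, chosen arbitrarily in strata of probability zero. Expectations are taken under $P^\pi$, and conditional expectations on null cells are set to zero.

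Put $G_t=1\{H_t\in\mathcal H\}$ and $W_0=1$. Define functions of $H_t$ by

$$U_t=W_{t-1}G_t,\qquad W_t=\min\{U_t,\lambda E(U_t\mid S,L_t)\}.$$

For a cell $C=\{S=s,L_t=l\}$, let $m=E(U_t1_C)$ and $k_a=E(W_t1_C1\{A_t=a\})$. Because $\pi$ is CDP,

$$k_a\le\lambda E(U_t\mid C)P(A_t=a,C)=\lambda q_t(a\mid l)m .$$

Choose a distribution $r_t(a\mid s,l)$ proportional to $\lambda q_t(a\mid l)m-k_a$, or arbitrarily if both numbers vanish. Set

$$x_t(h_t,a)=\pi(h_t)\big\{W_t\,\pi_t(a\mid h_t)+(U_t-W_t)\,r_t(a\mid s,l)\big\}.$$

This vanishes outside $\mathcal H$, and

$$\sum_a x_t(h_t,a)=\pi(h_t)U_t\le\pi(h_t)W_{t-1}\le x_{t-1}(h_{t-1},a_{t-1}).$$

Hence (1) holds. Moreover, $m_t(s,l)=m$ and

$$m_t(s,l,a)=k_a+(m-k_1-k_{-1})\,r_t(a\mid s,l)\le\lambda q_t(a\mid l)m,$$

because $m\le\lambda m$. The plan is therefore $\lambda$-balanced.

Finally, $u_t\le u_0=G_{T+1}\le G_j$ for all $t$ and $j$. If $u_{t-1}\le W_{t-1}$, then $u_{t-1}\le U_t$, and so $u_t\le W_t$. By induction, $u_T\le W_TG_{T+1}$. Thus

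$$\mathcal U(x)\ge E(W_TG_{T+1}R)\ge E(u_TR)\ge\mathcal V(\pi)-E(1-u_T).\qquad∎$$

### B Proofs of Lemma 1 and Theorem 1

Throughout this section we discard points of probability zero.

**Proof of Lemma 1.** If $a=0$, then $u'=u$. Suppose that $a>0$. The two distribution functions agree below $\lambda a$. For $y\ge\lambda a$, we have $F'(y)=F(y)+P(C,u>y)$ and $F(y)\ge P(C,u\le y)>0$. Hence $F'(y)/F(y)\le1/P(u\le y\mid C)$. The integral is therefore at most

$$\Psi(\nu)=\int_1^\infty-\log\nu([0,y])\,\frac{dy}y,$$

where $\nu$ is the conditional law of $u/a$ given $C$.

The laws with mean one on a given finite set form a polytope whose vertices have at most two atoms. Since $\Psi$ is convex, it suffices to consider such laws. The point mass at one gives $\Psi=0$. Otherwise, let the upper atom $x>1$ have mass $\theta$. Then $x\le1/\theta$, so

$$\Psi(\nu)=-\log(1-\theta)\log x\le\log\theta\,\log(1-\theta).$$

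The right side is symmetric about $1/2$. Its derivative has the sign of $(1-\theta)\log(1-\theta)-\theta\log\theta$, which is concave on $[0,1/2]$ and vanishes at both endpoints. The maximum is therefore attained at $\theta=1/2$ and equals $(\log2)^2$. ∎

Two observations will be used below. First, a stage of (2) can be carried out one cell at a time, and Lemma 1 applies to each cell operation. Second, $u_t$ is nondecreasing in $\lambda$. In parts (a) and (c) we may thus take $\lambda=1$ and work with $d_t=1-u_t$, which satisfies $d_t=\max\{d_{t-1},E(d_{t-1}\mid\mathcal P_t)\}$.

**Proof of Theorem 1(a).** For $j<t$, the function $P(B\mid\mathcal P_j)$ is $\mathcal P_t$-measurable. Induction gives $d_t\le1_B+\sum_{j\le t}P(B\mid\mathcal P_j)$. Taking expectations proves the claim. ∎

**Proof of Theorem 1(b).** Let $\beta=P(B)$. If $\beta=0$, then $u_T=1$, so assume $\beta>0$. Let $F$ be the distribution function of $u_T$. The distribution function of $u_0$ equals $\beta$ on $(0,1)$. Summing Lemma 1 over at most $KT$ operations gives

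$$\int_0^1\log\frac{F(y)}\beta\,\frac{dy}y\le KT(\log2)^2\le\frac{KT}2. \tag{3}$$

Put $\theta=\lambda^{-1/2}$ and fix $0<y<1$. Every point outside $B$ with $u_T\le y$ belongs to some cell $C\in\mathcal P_t$ with $\lambda E(u_{t-1}\mid C)\le y$. For such a cell, Markov's inequality gives $P(u_{t-1}>\theta y\mid C)\le\theta$. Since $u_T\le u_{t-1}$, it follows that $P(C)\le F(\theta y)/(1-\theta)$. Also $\beta\le F(\theta y)$. Summing over the cells yields

$$F(y)\le M\,F(\theta y).$$

Let $N=\log\{P(u_T<1)/\beta\}$. Iterating the last inequality and letting $y\uparrow1$ shows that $\log\{F(\theta^i)/\beta\}\ge(N-i\log M)_+$ for every $i\ge1$. The left side of (3) is therefore at least

$$\frac{\log\lambda}2\sum_{i\ge1}(N-i\log M)_+\ \ge\ \frac{\log\lambda}{4\log M}\,(N-\log M)_+^2 .$$

Solving for $N$ proves the result. ∎

**Proof of Theorem 1(c).** We divide the possible cell probabilities into ranges and show that the level of the loss drops across each range containing few cells. Write

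$$c_*=(\log2)^2,\quad a_*=T^{-\kappa}/2,\quad b=T^{\kappa+3},\quad \ell=(\log T)^2,\quad g=T^{-1/(1+\zeta/4)},\quad v_i=\eta e^{i\ell}.$$

Let $i_*$ be the largest integer with $v_{i_*}\le a_*$. By the hypothesis on $\eta$,

$$i_*\ell\ge\{1+\zeta-o(1)\}\,c_*(K-1)T/\log T .$$

For $1\le i\le i_*$, let $N_i$ count the pairs $(t,C)$ with $C\in\mathcal P_t$ and $v_{i-1}\le P(C)<v_i$. Every partition has a cell of probability at least $1/K>a_*$, so $\sum_iN_i\le(K-1)T$. Call $i$ *sparse* if $c_*N_i\le\ell\log T/(1+\zeta/2)$. At most $(1+\zeta/2)c_*(K-1)T/(\ell\log T)$ indices are not sparse. Hence the number of sparse indices is at least

$$\{\zeta/2-o(1)\}\,c_*T/(\log T)^3. \tag{4}$$

*Claim.* If $i$ is sparse, $z\in[a_*,1]$ and $P(d_T>z)\le v_{i-1}$, then $P\{d_T>z(1-g/2)\}\le v_i$.

To prove the claim, write $v=v_{i-1}$ and $V=v_i$. Let $B'$ be the union of $B$ and all cells, from any stage, of probability less than $bv$. For large $T$, $P(B')\le(1+KTb)v\le b^2v$. Let $w_t$ be the process (2) with $\lambda=1$, started from $1-1_{B'}$. We first show that

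$$\min(d_t,z)\le z(1-w_t)+t/b. \tag{5}$$

This holds at $t=0$. It holds at all times on $B'$, where $w_t=0$. On a cell $C\in\mathcal P_t$ with $P(C)\ge bv$, the induction hypothesis and $d_{t-1}\le d_T\le1$ give

$$E(d_{t-1}\mid C)\le E\{\min(d_{t-1},z)\mid C\}+\frac{v}{bv}\le zE(1-w_{t-1}\mid C)+\frac tb .$$

This proves (5).

Next, let $\phi(x)$ be the logarithm of the point of $[b^2v,V/b]$ nearest to $x$. With $F$ denoting the current distribution function of $w$, define

$$\Phi=\int_0^1\{\phi(F(y))-\phi(0)\}\,\frac{dy}y .$$

Initially $\Phi=0$. Consider an operation on a cell $C$ whose current conditional mean is $a$.

- If $P(C)<bv$ or $a=0$, the operation changes nothing.
- If $bv\le P(C)<V$, it increases $\Phi$ by at most $c_*$. This follows from Lemma 1, since $\phi(x')-\phi(x)\le\log(x'/x)$ for $x'\ge x>0$.
- If $P(C)\ge V$, the integrand changes only where $y\ge a$ and $F(y)<V/b$. For such $y$, $P(w>y\mid C)\ge1-1/b$, and so $y\le a/(1-1/b)$. Thus $\Phi$ increases by at most $-\ell\log(1-1/b)\le2\ell/b$.

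At the end of the process, therefore,

$$\Phi\le c_*N_i+\frac{2KT\ell}{b}\le\frac{\ell\log T}{1+\zeta/2}+1 .$$

If $P(w_T\le g)\ge V/b$, we would also have

$$\Phi\ge(\ell-3\log b)\log(1/g)=\{1-o(1)\}\frac{\ell\log T}{1+\zeta/4},$$

which is impossible for large $T$. Hence $w_T>g$ outside an event of probability at most $V$. Wherever $w_T>g$, inequality (5) gives

$$\min(d_T,z)\le z(1-g)+T/b\le z(1-g/2),$$

because $T/b\le a_*g/2$. The right side is less than $z$, so it bounds $d_T$ itself. This proves the claim.

Start with $z=1$ and pass through $i=1,\ldots,i_*$. At each sparse index apply the claim, and at other indices keep $z$ unchanged. By (4), $g$ times the number of sparse indices exceeds a positive power of $T$. Thus $z$ falls below $a_*$ at some index $i\le i_*$. It follows that $P(d_T>a_*)\le a_*$, and so $Ed_T\le2a_*=T^{-\kappa}$. ∎

### C Proof of Theorem 2 and the Upper Bounds

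Regard initial states as transitions at stage zero. There are at most $2(T+1)|\mathcal Z|^2$ transitions. The numerators and denominators of $\widehat p$ comprise at most twice that many binomial counts.

Consider a count $N$ with mean $m$. If $m\ge n_0/2$, Chernoff's inequality gives

$$P\{|\log(N/m)|>\gamma\}\le P(|N-m|>\gamma m/2)\le2e^{-\gamma^2n_0/24}.$$

If $m<n_0/2$, it gives $P(N\ge n_0)\le e^{-n_0/6}$. With probability at least $1-\delta$, none of these exceptional events occurs. We work on that event.

Every trusted transition then satisfies $|\log(\widehat p/p)|\le2\gamma$, so

$$e^{-\xi}\le\widehat p(h)/p(h)\le e^{\xi}\qquad(h\in\mathcal H). \tag{6}$$

Every untrusted transition has probability at most $2n_0/n$ under $\pi^b$. By (C1), every rule $\pi$ satisfies

$$P^\pi(B)\le4\Gamma(T+1)|\mathcal Z|^2n_0/n\le\alpha\eta/4 .$$

By (6), the selected plan is $\lambda e^{4\xi}$-balanced under $p$. Since $(1+\epsilon/2)e^{\epsilon/4}\le1+\epsilon$ for $\epsilon\le1$, Proposition 1 shows that $\widehat\pi$ is $\epsilon$-CDP.

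Now let $\pi$ be any CDP rule. The groups with $P^\pi(B\mid S=s)>\eta$ have total probability at most $\alpha/4$. In each remaining group, safety gives $E^\pi(1-u_T\mid S=s)\le\alpha/2$. Proposition 2 therefore provides a $\lambda$-balanced plan $(x,q)$ with $\mathcal U(x)\ge\mathcal V(\pi)-3\alpha/4$. By (6), this plan is feasible in Step 3. Writing $\widehat x$ for the selected plan, we obtain

$$\mathcal V(\widehat\pi)\ge e^{-\xi}\widehat{\mathcal U}(\widehat x)\ge e^{-\xi}\widehat{\mathcal U}(x)\ge e^{-2\xi}\mathcal U(x)\ge\mathcal V(\pi)-\alpha .$$

Taking the supremum over $\pi$ proves success. The statement for nested strata follows from Theorem 1(a). ∎

Under (C2), and in the stated ranges of $\alpha$ and $\epsilon$, the bound in Theorem 2 is $T^{O(1)}/\eta$. Theorem 1(b) gives the upper bound in Theorem 3(a). Theorem 1(c), with $\kappa=c+1$ and $\zeta$ arbitrarily small, gives the upper bounds in Theorems 3(b) and 4(b).

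### D Proofs of the Lower Bounds

#### D.1 A family of models

Take at most $T$ *types* with probabilities $\mu(j)$. A subset of the types, called the *seed*, has probability $\eta$. The attribute $S$ is uniform on $\{0,1\}$ and independent of the type. Under model $p$, the type has law $\mu$. Under model $p'$, it has law $\mu$ conditioned on avoiding the seed. The models agree in all other respects.

Everyone starts out *active*. Depending on the stage, group and type, an active individual either is idle, with $L_t=0$, or is assigned a stratum in $\{1,\ldots,K-1\}$ and a *need* in $\{1,-1\}$. The stratum and need may be drawn at random, independently across stages. Anyone whose treatment differs from their need drops out permanently and has $L_t=0$ thereafter. The state records the group, type, status, stratum and need. The outcome is $R=1$ for those still active at the end, and $R=0$ otherwise.

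In every construction below, the rule that meets all needs and tosses a fair coin in stratum 0 is CDP under $p$. Hence $\mathcal V^*=1$ under $p$.

The behavior rule meets each need with probability $1-1/T$ and tosses a fair coin in stratum 0. It reaches each active state with at least $(1-1/T)^T\ge1/4$ times the largest probability attainable by any rule. For a dropout state, the corresponding factor is at least $1/T$. Thus (C1) holds with $\Gamma=4T$ in both models. Since $|\mathcal Z|=O(KT)$, (C2) holds for large $T$.

We use the standard two-point argument (Tsybakov, 2009, Chapter 2).

**Lemma 2.** *Suppose that every $\epsilon$-CDP rule under $p'$ has value at most $1-\Delta$ under $p'$, and that $\alpha+\eta<\Delta$. An estimator that succeeds with probability at least $3/4$ in both models needs $n\ge1/(2\eta)$.*

*Proof.* Under any rule, the two trajectory laws are within total variation distance $\eta$. A rule that succeeds under $p$ therefore has value at least $1-\alpha-\eta$ under $p'$, and so fails under $p'$. The two sample laws must consequently be at distance at least $1/2$. Their distance is at most $n\eta$. ∎

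From now on, fix an $\epsilon$-CDP rule under $p'$, and let $V_s$ be its value in group $s$. Let $y^s_t(j)$ be the probability that a member of group $s$ with type $j$ is active after stage $t$. For seed types, set $y^s_t(j)=0$, including at $t=0$. These numbers are nonincreasing in $t$. For a set $I$ of types, $y^s_t(I)$ denotes their $\mu$-weighted average. We use the same convention for other functions of the type.

A *test* is a pair $(I,J)$ of disjoint sets of types with $\mu(I)=\mu(J)$. A *schedule* lists, for each stage, at most $K-1$ tests, no two of which share a type. In group 1, the types in the $l$th test form stratum $l$. Those in $I$ need treatment $1$, those in $J$ need $-1$, and all other types are idle. If $\rho_s$ is the treatment rate of group $s$ in that stratum, then

$$y^1_t(I)\le\rho_1\{y^1_{t-1}(I)+y^1_{t-1}(J)\}. \tag{7}$$

In the *anchored* model for a schedule, each active member of group 0 receives, at every stage, a uniformly random stratum in $\{1,\ldots,K-1\}$ and an independent uniformly random need. Suppose that $V_0>0$, and let $f_t$ be the fraction of the active members of group 0 who drop out at stage $t$. Then $V_0=\prod_t(1-f_t)$. In each of these strata, the dropout fraction of group 0 is at least $\rho_0-1/2$. Hence

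$$y^1_t(I)\le\{1/2+(K-1)f_t+\epsilon\}\{y^1_{t-1}(I)+y^1_{t-1}(J)\}. \tag{8}$$

This also holds if group 1 is absent from the stratum, since both sides then vanish.

#### D.2 Lower bound in Theorem 3(a)

It suffices to take $K=2$ and use an anchored model. Suppose that the rule has value greater than $15/16$. Then $V_0>7/8$, so every $f_t\le1/8$, and the first factor in (8) is at most $3/4$. Write $y=y^1$. Repeating a test $k$ times gives

$$y_{\rm after}(I)\le(3/4)^k\,y_{\rm before}(I)+3\,y_{\rm before}(J). \tag{9}$$

Let

$$N=\Big\lfloor\sqrt{T/(15\log_2T)}\Big\rfloor,\qquad m=\lfloor\log_2N\rfloor,\qquad k=5(N+1).$$

Generation 0 is a single seed type. For $1\le i\le N$, generation $i$ consists of $2^m-1$ types $Q_1,\ldots,Q_{2^m-1}$. Each has the same probability as the whole of generation $i-1$, which we denote by $Q_0$. Generations are processed in order, in two phases. Suppose that $y(Q_0)\le x$ at the start, where $x\ge(3/4)^k$.

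In the first phase, for $r=0,\ldots,m-1$, we repeat $k$ times the test with

$$I=Q_{2^r}\cup\cdots\cup Q_{2^{r+1}-1},\qquad J=Q_0\cup\cdots\cup Q_{2^r-1}.$$

If $y(J)\le4^rx$, then (9) gives $y(I)\le4^{r+1}x$. By induction, the average of $y$ over generation $i$ is at most $4^mx$ after this phase.

In the second phase, we repeat each test $(Q_j,Q_0)$, $1\le j<2^m$, a total of $5m$ times. Since $(3/4)^5<1/4$, averaging (9) over $j$ shows that the average over generation $i$ is now at most $4x$.

Starting from $x=(3/4)^k$, the last generation ends with average at most $4^N(3/4)^k\le1/4$. It has probability at least $1/2$, so $V_1\le5/8$. This contradicts the assumed value.

The schedule uses at most $N(mk+5m2^m)\le15N^2\log_2N\le T$ stages and at most $T$ types. Unused stages contain no tests. Finally,

$$\eta\le(2^m-1)^{-N}=\exp\{-\Omega(\sqrt{T\log T})\}.$$

Lemma 2 with $\Delta=1/16$ completes the proof. ∎

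#### D.3 Lower bound in Theorem 3(b)

To obtain the factor $K-1$, all the available strata must work simultaneously on the same chain of types.

**Lemma 3.** *Fix $K\ge2$ and $\zeta\in(0,1)$. For all large $T$, there is a schedule with*

$$\log_2(1/\eta)\ge(1-\zeta)(K-1)T/\log_2T,$$

*whose tests have the form $(\{j\},J)$, and a non-seed type $N$ with $\mu(N)\ge1/3$, such that the following holds. Let $z_t(j)\ge0$ be nondecreasing in $t$ and equal to one on the seed. Suppose that every test at stage $t$ satisfies*

$$z_t(j)\ge\tfrac12\{z_{t-1}(j)+z_{t-1}(J)\}-\tau_t, \tag{10}$$

*where $\tau_t\ge0$ and $\sum_t\tau_t\le1/4$. Then $z_T(N)\ge1/2$.*

*Proof.* For $d\ge2$, let $\varphi\in(3/2,2)$ solve $\varphi^{-1}+\cdots+\varphi^{-d}=1$. As $d\to\infty$, $\varphi\to2$. Fix $d$ so that $\log_2\varphi>1-\zeta/2$. Put

$$G=\lceil\log T\rceil,\qquad k=\Big\lceil\log_2G+\frac{\log_2(4T)}{K-1}\Big\rceil,\qquad N=G\Big\lfloor\frac{T}{k\{G+(K-2)(d+1)\}}\Big\rfloor .$$

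Then $N=\{1+o(1)\}(K-1)T/\log_2T$.

The types are $1-d,\ldots,N$, with $\mu(j)\propto\varphi^j$, and the seed consists of the types $j\le0$. Thus $\eta\le\varphi^{-N}$ and $\mu(N)\ge1-1/\varphi\ge1/3$. By the choice of $\varphi$, the pair $(\{j\},\{j-d,\ldots,j-1\})$ is a test. Call it test $j$.

Divide $1,\ldots,N$ into blocks of $G$ consecutive types, and process the blocks in order. A *round* consists of $k$ stages. Each block $\{j_0+1,\ldots,j_0+G\}$ receives $K-1$ *sweeps*. Sweep $r$ runs test $j_0+i$ throughout round $i+(r-1)(d+1)$ of that block. Simultaneous tests have indices at least $d+1$ apart, so they share no type. A block takes $G+(K-2)(d+1)$ rounds, so the schedule fits into $T$ stages.

Set $\tilde z_t(j)=z_t(j)+\sum_{t'\le t}\tau_{t'}$. These numbers are nondecreasing in $t$ and satisfy (10) without the error term. Suppose that all types preceding a block have $\tilde z\ge b$ when the block starts, where $b\le1$. Call $(b-\tilde z)_+$ the *gap* of a type. Gaps never increase. After a round of test $j$, the gap of $j$ is at most $2^{-k}$ times its previous gap, plus the largest gap among $j-d,\ldots,j-1$ at the start of the round.

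Induction on $r$, and on $i$ within each sweep, now shows that after sweep $r$ has tested type $j_0+i$, its gap is at most

$$i\,2^{-k}\,(G2^{-k})^{r-1}.$$

Each block therefore lowers the common bound $b$ by at most $(G2^{-k})^{K-1}\le1/(4T)$. We start from $b=1$, and there are at most $T$ blocks. Hence $\tilde z_T(N)\ge3/4$ and $z_T(N)\ge1/2$. ∎

Use the anchored model for this schedule, and suppose that the rule has value greater than $1-1/(40K)$. Then $V_0>1-1/(20K)$, so $\sum_tf_t\le-\log V_0\le1/(16K)$. By (8), $z=1-y^1$ satisfies (10) with $\tau_t=2(K-1)f_t+2\epsilon$. These errors sum to at most $1/4$.

Lemma 3 gives $1-V_1\ge1/6$, contradicting the assumed value. Apply Lemma 2 with $\Delta=1/(40K)$ and let $\zeta\downarrow0$. ∎

#### D.4 Proof of Theorem 4(a)

Here the two groups anchor each other. Let $N$ be the largest integer with $76N(N+1)\le T$, and put $k=19(N+1)$. The types are $0,\ldots,N$, with $\mu(j)\propto2^j$, and the seed is $\{0\}$. Thus $\eta\le2^{-N}$.

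For $j=0,\ldots,N-1$ in order, and for each $s\in\{0,1\}$, run $2k$ stages in which stratum 1 contains the active members of three classes:

- type $j+1$ in group $s$, who need treatment $1$;
- type $j$ in group $s$, who need treatment $-1$;
- type $j+1$ in group $1-s$, called the anchors, who need treatment $1$ with probability $2/3$ and $-1$ otherwise.

Under $p$, meeting all needs gives both groups the rate $2/3$.

We check (C3) in both models. Under $\pi^b$, each group's mass in stratum 1 lies between $1/2$ and $3$, in units of half the mass of type $j+1$ in a group. For $N\ge4$, stratum 0 contains at least a fifth of each group. Each group's share of either stratum is therefore at least $1/7$.

Suppose that $y^s(j)\le x$ for some $s$ before the stages indexed by $j$, where $x\ge(11/12)^k$. Consider the $2k$ stages for this $j$ and $s$. If the anchors become extinct, or lose more than a fraction $1/12$ in at least $k$ of these stages, then $y^{1-s}(j+1)\le x$ afterwards.

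Otherwise, in at least $k$ stages the anchors' treatment rate is at most $3/4$, so the rate of group $s$ is at most $7/8$. At each such stage,

$$y^s_t(j+1)\le\tfrac78\{y^s_{t-1}(j+1)+x/2\}.$$

Consequently, $y^s(j+1)$ ends at most $(7/8)^k+7x/2\le5x$. In either case, $\min_{s'}y^{s'}(j+1)\le5x$.

Since $(11/12)^{19}<1/5$, induction gives $\min_sy^s_T(N)\le5^N(11/12)^k\le1/5$. Type $N$ has probability at least $1/2$, so the value is at most $4/5$. Lemma 2 with $\Delta=1/5$ gives $n\ge2^{N-1}$. ∎

#### D.5 Lower bound in Theorem 4(b)

Use the schedule of Lemma 3 in both groups, but reverse all needs in group 0. Under $p$, meeting all needs gives the rate $1/2$ in each test. By symmetry, $S$ is independent of $(L_1,\ldots,L_T)$ under $\pi^b$ in both models.

Put $D_t=2-y^0_t-y^1_t$. For a test $(\{j\},J)$ at stage $t$, write

$$a_s=\tfrac12\{y^s_{t-1}(j)+y^s_{t-1}(J)\},\qquad b_s=y^s_t(j).$$

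Suppose first that $a_0,a_1>0$. Inequality (7) and its counterpart for group 0 give $b_1\le2\rho_1a_1$ and $b_0\le2(1-\rho_0)a_0$. Hence $\sum_s(b_s/a_s-1)\le2\epsilon$. Also,

$$b_s-a_s=(b_s/a_s-1)+(1-b_s/a_s)(1-a_s)\le(b_s/a_s-1)+(1-b_s)^2 .$$

Indeed, the product is nonpositive if $b_s\ge a_s$, and otherwise both factors lie in $[0,1-b_s]$. Summing over $s$ yields

$$D_t(j)+D_t(j)^2\ge\tfrac12\{D_{t-1}(j)+D_{t-1}(J)\}-2\epsilon. \tag{11}$$

If some $a_s=0$, then $D_t(j)\ge1$, and (11) holds because its right side is at most 2.

Let $\sigma=1/(8T)$ and $z_t(j)=\min\{D_t(j)/\sigma,1\}$. Then (10) holds with $\tau_t=\sigma+2\epsilon/\sigma$. This is immediate when $D_t(j)\ge\sigma$, and otherwise follows from (11). For $\epsilon\le T^{-3}$ and $T\ge128$, the errors sum to at most $1/4$.

Lemma 3 gives $D_T(N)\ge\sigma/2$. The value is therefore at most $1-\mu(N)D_T(N)/2\le1-1/(96T)$. Apply Lemma 2 with $\Delta=1/(96T)$ and let $\zeta\downarrow0$. ∎
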